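\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{The Exact Worst-Case Limiting Error of Randomized Differences in Distributed Interval Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zeng, Zhao and Hong proposed a distributed algorithm that treats non-smooth convex interval optimization problems by randomized differences. We determine how close to Pareto optimality this algorithm is guaranteed to come. Let the endpoint functions be convex and $\ell$-Lipschitz, and let the compact convex constraint set have diameter $D$. If the perturbation coordinates are independent and share a symmetric law, bounded and bounded away from zero, then the worst-case limiting Pareto gap over all problems and all dimensions is exactly $\ell Db/\sqrt{1+b^2}$, where $b$ is the value of a one-dimensional variational problem for that law. For Bernoulli perturbations it is $\ell D/\sqrt2$. We then optimize the perturbations. Among all fixed laws that the algorithm admits with magnitudes in $[1/M_2,M_1]$, including asymmetric and non-identical ones, we find the smallest worst-case limiting gap and a law that attains it. This gap is asymptotic to $C^*\ell D/\ln(M_1M_2)$ as $M_1M_2\to\infty$, with $C^*\approx2.53$. In particular, the convergence theorems stated for the algorithm do not hold for non-smooth problems. A three-dimensional example illustrates the failure.
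\end{abstract}

\begin{IEEEkeywords}
distributed interval optimization, Pareto gap, randomized differences, simultaneous perturbation, lower bound, optimal perturbation law.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization over time-varying networks is usually carried out by combining local averaging with local subgradient steps \cite{nedic2009,ram2010}. When the agents can only evaluate their objectives, a difference of two function values along a random direction takes the place of the subgradient \cite{yuan2015}. A classical way to form this difference is to perturb all coordinates independently and to divide by the perturbation of each coordinate. It is known as simultaneous perturbation stochastic approximation (SPSA) \cite{spall1992}, or as the Kiefer--Wolfowitz algorithm with randomized differences \cite{chen1999}. For smooth objectives, the symmetric Bernoulli law is an asymptotically optimal perturbation \cite{sadegh1998}, although other laws have been considered for small samples \cite{cao2014}.

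Interval-valued objectives describe uncertain costs, and their endpoint functions are often non-smooth. Wang, Zeng, Zhao and Hong \cite{wang2019} applied randomized differences to a sum of convex interval-valued functions held by a network. Their perturbations may have any law with $|\Delta|<M_1$, $|1/\Delta|<M_2$ and $\E\Delta=\E[1/\Delta]=0$. They state that the iterates converge almost surely to a Pareto optimal solution, with mean error $O(T^{-\epsilon})$ for a step-size parameter $\epsilon<1/4$. An earlier convergence statement for centralized SPSA on nondifferentiable convex functions is due to He, Fu and Marcus \cite{he2003}.

Other analyses of non-smooth two-point methods rely on smoothing. With spherical or Gaussian directions, the mean of the estimator is the gradient of a smoothed convex function \cite{flaxman2005,nesterov2017,shamir2017}, and Duchi et al.\ \cite{duchi2015} add a second perturbation to deal with kinks. Randomized differences have no such interpretation. One can regard them as inexact subgradients, for which the known guarantees are governed by the size of the bias \cite{nedic2010,ajalloeian2020}. On a compact set the guarantee is the bias times the diameter \cite{nedic2010}. Near a kink, however, the bias can be as large as the subgradients themselves, and this bound then says little.

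It is therefore natural to ask what accuracy randomized differences guarantee without smoothness, and how much a better perturbation law can gain. We answer both questions for convex $\ell$-Lipschitz endpoints on a compact convex set of diameter $D$, taking the worst case over all dimensions. Our contributions are the following.
\begin{itemize}
\item[(a)] When all perturbations share a symmetric law $\mu$, we define a constant $s(\mu)\in(0,1/\sqrt2]$ and prove that the limiting Pareto gap is almost surely at most $s(\mu)\ell D$ in every dimension.
\item[(b)] We prove that $s(\mu)$ is exact for every such $\mu$. In high dimension there are piecewise linear problems on a ball for which the algorithm converges almost surely, from every initial state, to a point whose gap is arbitrarily close to $s(\mu)\ell D$. The Bernoulli law has the largest possible constant, $1/\sqrt2$.
\item[(c)] We find the best constant that can be guaranteed for given $M_1$ and $M_2$, together with an optimal law. The laws are fixed in time, but may be asymmetric and may differ between agents and coordinates; in this generality our hard instance is posed on a segment. A guarantee of $\theta\ell D$ requires $M_1M_2\geq\exp((C^*-o(1))/\theta)$ as $\theta\to0$, and the constant $C^*\approx2.53$ is sharp.
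\end{itemize}
By (b), Theorems 1(b) and 2 of \cite{wang2019} are false as stated, and (a) is the best dimension-free replacement. To our knowledge, neither the exact constant nor the optimal law was known, even for one agent, where the algorithm is projected SPSA.

Several ingredients are borrowed. Writing the mean difference as a derivative at a point with one resampled coordinate is the device behind the zero-bias coupling of Goldstein and Reinert \cite{goldstein1997}. Our hard functions are ordered weighted averages \cite{yager1988} with weights of both signs, and the consensus and supermartingale arguments follow \cite{ram2010,wang2019}.

Section \ref{sec2} collects preliminaries, and Section \ref{sec3} describes the problem and the algorithm. The three theorems are in Section \ref{sec4}, and Section \ref{sec5} works out an example. Section \ref{sec6} concludes. The lemmas of Section \ref{sec4} are proved in the appendices.

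\section{Mathematical preliminaries}\label{sec2}

This section recalls what we need from convex analysis, probability and interval optimization.

\subsection{Non-smooth analysis}

We write $\|\cdot\|$ for the Euclidean norm on $\R^p$, $e_q$ for the $q$th coordinate vector, $\be=(1,\ldots,1)^\top/\sqrt p$, and $P_X$ for the projection onto a closed convex set $X$.

\begin{lemma}\cite{hiriart}\label{lem:sub}
Let $h:\R^p\to\R$ be convex and $\ell$-Lipschitz, and let $g(x)$ be its subgradient of least norm at $x$. Then $g$ is Borel, $\|g\|\leq\ell$, the function $t\mapsto g_q(x+te_q)$ is nondecreasing, and
\[
h(x+te_q)-h(x)=t\int_0^1g_q(x+vte_q)\,dv .
\]
\end{lemma}

Let $x_{(1)}\leq\cdots\leq x_{(p)}$ be the ordered coordinates of $x$. For $a_1<\cdots<a_p$, put $\bar a=\frac1p\sum_ja_j$ and
\[
h_a(x)=\sum_{j=1}^pa_jx_{(j)}=\max_{\pi}\sum_{j=1}^pa_jx_{\pi(j)},
\]
where $\pi$ runs over permutations. This function is convex, piecewise linear, positively homogeneous and $\|a\|$-Lipschitz. It satisfies
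\begin{equation}\label{eq:ha}
h_a(x+t\be)=h_a(x)+t\sqrt p\,\bar a,\qquad h_a(x)\geq\sqrt p\,\bar a\,\langle x,\be\rangle ,
\end{equation}
the inequality being obtained by averaging over $\pi$.

\subsection{Probability theory}

\begin{lemma}\cite{robbins1971}\label{lem:rs}
Let $Y_k$ and $Z_k$ be nonnegative and adapted to a filtration $\{\mathcal F_k\}$. Suppose that $\E[Y_{k+1}|\mathcal F_k]\leq Y_k-Z_k+r_k$ with constants $r_k\geq0$ and $\sum_kr_k<\infty$. Then, almost surely, $Y_k$ converges and $\sum_kZ_k<\infty$.
\end{lemma}

We also use Hoeffding's inequality \cite{hoeffding1963}: a sum $N$ of at most $p$ independent indicators satisfies $\mathbb P(N\geq\E N+t)\leq e^{-2t^2/p}$ for $t\geq0$. Throughout, $V$ is uniform on $[0,1]$ and independent of all other variables.

\subsection{Interval optimization}

Consider an interval-valued function $G(x)=[L(x),R(x)]$ with continuous endpoints on a compact set $X$. A point of $X$ is Pareto optimal if no point of $X$ lowers one endpoint without raising the other.

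\begin{definition}
The Pareto gap of $x\in X$ is
\[
\Gamma(x)=\max_{y\in X}\min\{L(x)-L(y),\,R(x)-R(y)\}.
\]
\end{definition}

Thus $\Gamma(x)$ is the largest amount by which both endpoints can be lowered together, and it vanishes at Pareto optimal points. If the endpoints are $\ell$-Lipschitz and $X$ has diameter $D$, then $0\leq\Gamma\leq\ell D$. For every scalarization $F=\lambda L+(1-\lambda)R$ with $\lambda\in[0,1]$,
\begin{equation}\label{eq:gap}
\Gamma(x)\leq F(x)-\min_XF .
\end{equation}
In our examples $R-L$ is constant, so \eqref{eq:gap} is an equality for them.

\section{Formulation and Algorithm}\label{sec3}

Agent $i\in\{1,\ldots,n\}$ holds $G_i=[L_i,R_i]$. The network seeks a Pareto optimal point in $X\subset\R^p$ of $G=[L,R]$, where $L=\frac1n\sum_iL_i$ and $R=\frac1n\sum_iR_i$. Write $f_i(x,\lambda)=\lambda L_i(x)+(1-\lambda)R_i(x)$.

\begin{assumption}\label{as1}
The functions $L_i\leq R_i$ are convex and $\ell$-Lipschitz on $\R^p$. The set $X$ is compact and convex, with diameter $D>0$.
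\end{assumption}

\begin{assumption}\label{as2}
The matrices $W(k)=[w_{ij}(k)]$ are deterministic and doubly stochastic. Their diagonal entries and their nonzero entries are at least some $\eta>0$. For some $\kappa$, the union of the graphs of any $\kappa$ consecutive matrices is strongly connected.
\end{assumption}

In \cite{wang2019} the union graph is complete, and the subgradients are also assumed to be almost everywhere locally Lipschitz. Our upper bound needs neither property. Our lower bounds hold on every network, and their functions have gradients that are almost everywhere locally constant. They therefore apply under the assumptions of \cite{wang2019}.

\begin{algorithm}[h]
\caption{Distributed randomized differences \cite{wang2019}}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_i(1)\in X$ and $\lambda_i(1)\in[0,1]$ for each agent $i$.
\For{$k=1,2,\ldots$, at each agent $i$}
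\State $\xi_i(k)=\sum_jw_{ij}(k)x_j(k)$
\State $y_i^{\pm}(k)=f_i\big(\xi_i(k)\pm c(k)\Delta_i(k),\lambda_i(k)\big)$
\State $d_i^q(k)=\big(y_i^+(k)-y_i^-(k)\big)/\big(2c(k)\Delta_i^q(k)\big)$ for $q=1,\ldots,p$
\State $x_i(k+1)=P_X\big(\xi_i(k)-\iota(k)d_i(k)\big)$
\State $\lambda_i(k+1)=\sum_jw_{ij}(k)\lambda_j(k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Fix $M_1,M_2>0$ with $M=M_1M_2\geq1$. We call the law of a real variable $U$ \emph{admissible} if $1/M_2\leq|U|\leq M_1$ and $\E[1/U]=0$. This class contains the laws allowed in \cite{wang2019}. We use non-strict bounds so that an optimal law exists.

\begin{condition}\label{con}
\begin{itemize}
\item[(a)] The variables $\Delta_i^q(k)$ are mutually independent, and $\Delta_i^q(k)$ has an admissible law $\mu_{iq}$ that does not depend on $k$.
\item[(b)] $\iota(k)=k^{\epsilon-1}$ and $c(k)=k^{-\delta}$, where $0\leq\epsilon<\delta<\frac12-\epsilon$.
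\end{itemize}
\end{condition}

Condition \ref{con} gives $\|d_i(k)\|\leq B:=pM\ell$, $\iota(k)\leq c(k)$, and
\[
\sum_k\iota(k)=\infty,\qquad\sum_k\iota(k)c(k)<\infty,\qquad\sum_k\iota(k)^2/c(k)<\infty .
\]
Let $\mathcal F_k$ be generated by the perturbations before time $k$. Put $\bar x(k)=\frac1n\sum_ix_i(k)$ and $\lambda^*=\frac1n\sum_i\lambda_i(1)$. The letter $C$ denotes deterministic constants that may depend on all the data but not on time. Projection is nonexpansive and $W(k)$ is doubly stochastic, so for every $y\in X$,
\begin{equation}\label{eq:step}
\frac1n\sum_i\|x_i(k+1)-y\|^2\leq\frac1n\sum_i\|x_i(k)-y\|^2-\frac{2\iota(k)}n\sum_i\langle d_i(k),\xi_i(k)-y\rangle+B^2\iota(k)^2 .
\end{equation}

\begin{lemma}\label{lem:cons}
Under Assumptions \ref{as1}--\ref{as2} and Condition \ref{con},
\[
\|x_i(k)-\bar x(k)\|+\|\xi_i(k)-\bar x(k)\|+|\lambda_i(k)-\lambda^*|\leq C\iota(k).
\]
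\end{lemma}

\begin{proof}
By \cite[Lemma 5]{noot2009}, a product of $\kappa$ consecutive matrices multiplies the sample variance of any vector by at most $1-\eta/(2n^2)$, and a single matrix does not increase it. Moreover, $\|x_i(k+1)-\xi_i(k)\|\leq B\iota(k)$. Hence, for some $\varrho<1$, each of the three terms is at most $C\varrho^k+C\sum_{t<k}\varrho^{k-t}\iota(t)$. This is $O(\iota(k))$ because $\iota$ decays polynomially.
\end{proof}

\section{Main results}\label{sec4}

We first bound the limiting gap for a given law, then show that the bound is exact, and finally choose the best law.

\subsection{Upper bound}

\begin{definition}\label{def:b}
For a symmetric admissible law $\mu$ and $U\sim\mu$, let
\[
b(\mu)=\sup\big\{\E\psi(U)-\E\psi(VU):\ \psi:\R\to\R\text{ nondecreasing},\ \Var\psi(U)\leq1\big\},
\]
and let $s(\mu)=b(\mu)/\sqrt{1+b(\mu)^2}$.
\end{definition}

\begin{theorem}\label{th1}
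Let Assumptions \ref{as1}--\ref{as2} and Condition \ref{con} hold, with every $\mu_{iq}$ equal to a symmetric law $\mu$. Then, for every agent $i$:
\begin{itemize}
\item[(a)] $\limsup_{k\to\infty}\Gamma(x_i(k))\leq s(\mu)\ell D$ almost surely;
\item[(b)] if $\epsilon>0$, then $\frac1T\sum_{k=1}^T\E\,\Gamma(x_i(k))\leq s(\mu)\ell D+CT^{-\epsilon}$.
\end{itemize}
\end{theorem}

The proof uses two lemmas. The first gives the basic properties of $b(\mu)$. The second identifies the mean of a randomized difference and bounds its cross term from below.

\begin{lemma}\label{lem:b}
Let $\mu$ be symmetric and admissible. Then $1/M\leq b(\mu)\leq1$, and every nondecreasing $\psi$ satisfies
\[
|\E\psi(U)-\E\psi(VU)|\leq b(\mu)\sqrt{\Var\psi(U)} .
\]
For the Bernoulli law, uniform on $\{-1,1\}$, we have $b(\mu)=1$ and $s(\mu)=1/\sqrt2$.
\end{lemma}

\begin{lemma}\label{lem:mean}
Let $h$ and $g$ be as in Lemma \ref{lem:sub}, and let $\mathbf U=(U_1,\ldots,U_p)$ have independent, symmetric, admissible coordinates. For $c>0$, define $\bar d(x,c)\in\R^p$ by
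\[
\bar d_q(x,c)=\E\,\frac{h(x+c\mathbf U)-h(x-c\mathbf U)}{2cU_q}.
\]
\begin{itemize}
\item[(a)] $\bar d_q(x,c)=\E g_q(x+c\mathbf U^{(q)})$, where $\mathbf U^{(q)}$ is $\mathbf U$ with $U_q$ replaced by $VU_q$.
\item[(b)] If all coordinates have law $\mu$, then for all $x,y\in\R^p$,
\[
\langle\bar d(x,c),x-y\rangle\geq\big(1+b(\mu)^2\big)\big(h(x)-h(y)-s(\mu)\ell\|x-y\|-2c\ell M_1\sqrt p\,\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
Write $b=b(\mu)$, $s=s(\mu)$ and $F=\lambda^*L+(1-\lambda^*)R$. Let $x^*$ minimize $F$ on $X$. For an $\mathcal F_k$-measurable $y\in X$, take conditional expectations in \eqref{eq:step} and apply Lemma \ref{lem:mean}(b) to each $f_i(\cdot,\lambda_i(k))$. Lemma \ref{lem:cons} lets us replace $\xi_i(k)$ by $\bar x(k)$ and $\lambda_i(k)$ by $\lambda^*$ in the resulting bound, since $R_i-L_i$ is bounded on $X$. We obtain
\begin{align}
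\E\Big[\frac1n\sum_i\|x_i(k+1)-y\|^2\Big|\mathcal F_k\Big]
&\leq\frac1n\sum_i\|x_i(k)-y\|^2+C\iota(k)c(k)\notag\\
&\quad-2(1+b^2)\iota(k)\big(F(\bar x(k))-F(y)-s\ell\|\bar x(k)-y\|\big).\label{eq:main}
\end{align}

(a) Fix $\theta>0$ and let $X_\theta=\{x\in X:F(x)\leq F(x^*)+(s\ell+\theta)D\}$. Take $y=P_{X_\theta}(\bar x(k))$ and put $\rho_k=\|\bar x(k)-y\|$. If $\rho_k>0$, the segment from $x^*$ to $\bar x(k)$ contains a point $y'$ with $F(y')=F(x^*)+(s\ell+\theta)D$. As $\|y'-x^*\|\leq D$, convexity shows that the slope of $F$ along the segment beyond $y'$ is at least $s\ell+\theta$. Therefore
\[
F(\bar x(k))-F(y)\geq F(\bar x(k))-F(y')\geq(s\ell+\theta)\|\bar x(k)-y'\|\geq(s\ell+\theta)\rho_k .
\]
The outer inequality is trivial if $\rho_k=0$. We also have $\frac1n\sum_i\|x_i(k)-y\|^2\leq\rho_k^2+C\iota(k)^2$ by Lemma \ref{lem:cons}, and $\frac1n\sum_i\|x_i(k+1)-y\|^2\geq\rho_{k+1}^2$. Thus \eqref{eq:main} gives
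\[
\E[\rho_{k+1}^2|\mathcal F_k]\leq\rho_k^2-2\theta\iota(k)\rho_k+C\iota(k)c(k).
\]
By Lemma \ref{lem:rs} and $\sum_k\iota(k)=\infty$, $\rho_k\to0$ almost surely. Let $\theta\to0$ along a sequence, and use Lemma \ref{lem:cons} and \eqref{eq:gap}.

(b) Take $y=x^*$ in \eqref{eq:main} and put $A_k=\frac1n\sum_i\E\|x_i(k)-x^*\|^2\in[0,D^2]$. Divide by $\iota(k)$ and sum. Since $1/\iota(k)$ increases,
\[
2(1+b^2)\sum_{k=1}^T\E\big[F(\bar x(k))-F(x^*)-s\ell D\big]\leq\sum_{k=1}^T\frac{A_k-A_{k+1}}{\iota(k)}+C\sum_{k=1}^Tc(k)\leq CT^{1-\epsilon}.
\]
Lemma \ref{lem:cons} and \eqref{eq:gap} finish the proof.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:mean} bounds the bias, relative to a mean subgradient $\bar g$, by $b\sqrt{\ell^2-\|\bar g\|^2}$. Using only the bound $b\ell$, in the manner of \cite{nedic2010}, would give $b\ell D$. For the Bernoulli law that is the trivial bound $\ell D$.
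\end{remark}

\subsection{Matching lower bound}

\begin{theorem}\label{th2}
Let $\mu$ be symmetric and admissible, and let $\ell,D,\theta>0$. For every sufficiently large $p$ there is a convex, piecewise linear, $\ell$-Lipschitz function $h$ on $\R^p$ with the following property. Let $X=\{x:\|x\|\leq D/2\}$ and $G_i=[h,h+1]$ for all $i$. Under Assumption \ref{as2} and Condition \ref{con} with $\mu_{iq}=\mu$, and from every initial state, all $x_i(k)$ converge almost surely to $x^\dagger=(D/2)\be$, and
\[
\Gamma(x^\dagger)\geq(s(\mu)-\theta)\ell D .
\]
\end{theorem}

We shall take $h=h_a$. Let $\mathbf U$ be as in Lemma \ref{lem:mean}. At a point whose $q$th coordinate differs from all the others, the $q$th partial derivative of $h_a$ is $a_j$, where $j$ is the rank of that coordinate. Since $VU_q$ has a density, Lemma \ref{lem:mean}(a) gives $\bar d(x,c)=\phi(x/c)$, where
\begin{equation}\label{eq:phi}
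\phi_q(z)=\E\,a_{1+N_q(z)},\qquad N_q(z)=\#\{r\neq q:\ z_r+U_r<z_q+VU_q\}.
\end{equation}
Put $\hat a=\frac1p\sum_q\phi_q(0)$. On the line $\R\be$, the true slope of $h_a$ is $\sqrt p\,\bar a$, while the mean slope reported by the randomized difference is $\sqrt p\,\hat a$. The next lemma constructs weights for which these slopes have opposite signs. The one after it shows that the iterates are drawn to the line and then follow the reported slope.

\begin{lemma}\label{lem:weights}
Let $p\geq2$, let $U_1,\ldots,U_p$ be independent, symmetric and admissible, and let $U$ have the average of their laws. Let $\psi$ be nondecreasing with $\E\psi(VU)=0$ and $|\psi|\leq K$ on $[-M_1,M_1]$, where $K>0$. Then there are $a_1<\cdots<a_p$ such that
\[
\hat a<0,\qquad|\bar a-\E\psi(U)|\leq C_0K\sqrt{\frac{\ln p}p},\qquad\Big|\frac{\|a\|^2}p-\E\psi(U)^2\Big|\leq C_0K^2\sqrt{\frac{\ln p}p},
\]
where $C_0$ is an absolute constant.
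\end{lemma}

\begin{lemma}\label{lem:trap}
Let Assumption \ref{as2} and Condition \ref{con} hold with a common symmetric law. Let $a_1<\cdots<a_p$ satisfy $\hat a<0<\bar a$ for that law. If $X=\{x:\|x\|\leq D/2\}$ and $G_i=[h_a,h_a+1]$ for all $i$, then from every initial state all $x_i(k)$ converge almost surely to $x^\dagger=(D/2)\be$. Moreover, $\Gamma(x^\dagger)=D\sqrt p\,\bar a$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th2}]
Choose a nondecreasing $\psi$ with $\Var\psi(U)\leq1$ such that $\beta=\E\psi(U)-\E\psi(VU)$ is positive and $\beta/\sqrt{1+\beta^2}>s(\mu)-\theta$. After subtracting a constant, $\E\psi(VU)=0$, $\E\psi(U)=\beta$ and $\E\psi(U)^2\leq1+\beta^2$. For large $p$, Lemma \ref{lem:weights} gives weights with $\hat a<0<\bar a$ and $\sqrt p\,\bar a/\|a\|\geq s(\mu)-\theta$. Rescale them so that $\|a\|=\ell$, and apply Lemma \ref{lem:trap}.
\end{proof}

\begin{remark}
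Retuning the exponents does not help. The proof of Lemma \ref{lem:trap} uses only that the matrices are doubly stochastic, that $c(k)$ decreases to zero, and that $\sum_k\iota(k)=\infty$ and $\sum_k\iota(k)^2/c(k)<\infty$.
\end{remark}

\subsection{The optimal perturbation law}

For $0<b\leq1$ define
\begin{equation}\label{eq:Lambda}
\Lambda(b)=\max\bigg\{\int_{t_0}^1\frac{2(1-t)\,dt}{2b^2+m^2+t^2}\ :\ t_0\leq1,\ (1-m)^2+(1-t_0)^2\leq2(1-b^2)\bigg\}.
\end{equation}
Lemma \ref{lem:Lambda} below shows that $\Lambda(b)=\ln M$ has a unique solution $b_M$. Put
\[
s_M=\frac{b_M}{\sqrt{1+b_M^2}},\qquad C^*=\max_{0\leq v\leq1}\sqrt{2(1-v^2)}\,\Big(\frac\pi2+\arctan v\Big)\approx2.53 .
\]
For $M>1$, let $(m,t_0)$ attain $\Lambda(b_M)$, and set
\begin{equation}\label{eq:law}
\Theta(t)=2b_M^2+m^2+t^2,\qquad u(t)=\exp\int_{t_0}^t\frac{2(1-v)}{\Theta(v)}\,dv,\qquad Z=\int_{t_0}^1\frac{2\,dt}{\Theta(t)^2}+\frac1{\Theta(1)} .
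\end{equation}
The function $u$ maps $[t_0,1]$ increasingly onto $[1,M]$. Let $\tau$ have density $2/(Z\Theta(t)^2)$ on $[t_0,1)$ and an atom of mass $1/(Z\Theta(1))$ at $1$. Let $\mu^*$ be the law of $\pm u(\tau)/M_2$, with an independent fair sign. It is symmetric and admissible.

\begin{theorem}\label{th3}
Let $M=M_1M_2>1$, and let Assumption \ref{as2} and Condition \ref{con} hold.
\begin{itemize}
\item[(a)] If every $\mu_{iq}$ equals $\mu^*$, then $\limsup_k\Gamma(x_i(k))\leq s_M\ell D$ almost surely on every problem satisfying Assumption \ref{as1}.
\item[(b)] There are $p_M$ and $C_M$, depending only on $M$, with the following property. Let $p\geq p_M$, and let the $\mu_{iq}$ be arbitrary admissible laws. Then there is a problem satisfying Assumption \ref{as1}, with piecewise linear endpoints and with $X$ a segment, on which all $x_i(k)$ converge almost surely, from every initial state, to a point $x^\dagger$ that maximizes both $L$ and $R$ on $X$, and
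\[
\Gamma(x^\dagger)\geq\Big(s_M-C_M\sqrt{(\ln p)/p}\,\Big)\ell D .
\]
\item[(c)] $0<s_M\leq C^*/\ln M$, and $s_M\ln M\to C^*$ as $M\to\infty$.
\end{itemize}
\end{theorem}

Two more lemmas are needed. One describes $\Lambda$, and the other solves the minimax problem $\min_\mu b(\mu)$.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is continuous and strictly decreasing on $(0,1]$, with $\Lambda(1)=0$. Moreover, $b\Lambda(b)\leq C^*$, and $b\Lambda(b)\to C^*$ as $b\to0$.
\end{lemma}

\begin{lemma}\label{lem:saddle}
Let $M>1$.
\begin{itemize}
\item[(a)] For every symmetric admissible law of $U$ there is a nondecreasing $\psi$ with $|\psi|\leq4/b_M$, $\E\psi(VU)=0$, $\E\psi(U)=b_M$ and $\Var\psi(U)\leq1$.
\item[(b)] $b(\mu^*)=b_M$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th3}]
Part (a) follows from Theorem \ref{th1} and Lemma \ref{lem:saddle}(b), and part (c) from Lemma \ref{lem:Lambda}.

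For (b), let $S$ be a diagonal matrix of independent fair signs, independent of the perturbations. For each $i$, the vector $S\Delta_i(1)$ has independent, symmetric, admissible coordinates. Apply Lemma \ref{lem:saddle}(a) to the average of their laws, and then Lemma \ref{lem:weights}. We obtain deterministic weights $a^i$ with
\begin{equation}\label{eq:ai}
\hat a^i<0,\qquad\bar a^i\geq b_M-\varepsilon_p,\qquad\|a^i\|^2/p\leq1+b_M^2+\varepsilon_p,
\end{equation}
where $\varepsilon_p=16C_0b_M^{-2}\sqrt{(\ln p)/p}$. Take $p_M$ so large that $\varepsilon_p<b_M$ for $p\geq p_M$.

For each value of $S$, consider the problem
\[
G_i(x)=[h_{a^i}(Sx),\,h_{a^i}(Sx)+1],\qquad X=\{tS\be:|t|\leq D/2\}.
\]
Since $S\xi_i(k)\in\R\be$, homogeneity and \eqref{eq:ha} give
\[
\langle d_i(k),S\be\rangle=\frac1{\sqrt p}\sum_q\frac{h_{a^i}(S\Delta_i(k))-h_{a^i}(-S\Delta_i(k))}{2(S\Delta_i(k))_q}.
\]
For fixed $S$, this variable is independent of $\mathcal F_k$, and its mean $\gamma_i(S)$ does not depend on $k$. The average of $\gamma_i(S)$ over $S$ is $\sqrt p\,\hat a^i<0$. We can therefore fix a value of $S$ for which $\gamma=-\frac1n\sum_i\gamma_i(S)>0$.

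Let $x^\dagger=(D/2)S\be$ and $Y_k=\frac1n\sum_i\|x_i(k)-x^\dagger\|^2$. Every $x\in X$ satisfies $x-x^\dagger=-\|x-x^\dagger\|S\be$. Hence \eqref{eq:step} and Lemma \ref{lem:cons} yield
\[
\E[Y_{k+1}|\mathcal F_k]\leq Y_k-2\gamma\iota(k)\|\bar x(k)-x^\dagger\|+C\iota(k)^2 .
\]
By Lemma \ref{lem:rs}, almost surely $Y_k$ converges and $\liminf_k\|\bar x(k)-x^\dagger\|=0$. By Lemma \ref{lem:cons}, the limit of $Y_k$ is zero.

On $X$, both endpoints are affine in $t$ with slope $\frac{\sqrt p}n\sum_i\bar a^i>0$. So $x^\dagger$ maximizes them, and with $\ell=\max_i\|a^i\|$ we get from \eqref{eq:ai}
\[
\frac{\Gamma(x^\dagger)}{\ell D}\geq\frac{b_M-\varepsilon_p}{\sqrt{1+b_M^2+\varepsilon_p}}\geq s_M-2\varepsilon_p .
\]
Multiplying all weights by one positive number gives any prescribed $\ell$.
\end{proof}

\begin{remark}
Theorem \ref{th3} says that a limiting gap of $\theta\ell D$, with $0<\theta<1/\sqrt2$, can be guaranteed in all dimensions if and only if
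\[
\ln(M_1M_2)\geq\Lambda\big(\theta/\sqrt{1-\theta^2}\big).
\]
For $\theta=0.1$, the point $(m,t_0)=(0.065,-0.051)$ is feasible in \eqref{eq:Lambda}, and formula \eqref{eq:closed} below gives a value above $18.5$. Thus one tenth of the trivial bound already requires $M_1M_2>10^8$.
\end{remark}

\section{Example}\label{sec5}

High dimension is used above to reach the exact constant, but the failure is already visible for $p=3$. Take Bernoulli perturbations, the unit ball $X\subset\R^3$, and
\[
G_i(x)=[h(x),h(x)+1],\qquad h(x)=-3x_{(1)}-2x_{(2)}+6x_{(3)} .
\]
Here $\bar a=1/3$. Since $|VU_q|<1$ almost surely, $N_q(0)$ counts the minus signs among the other two coordinates, and so
\[
\hat a=\tfrac14(-3)+\tfrac12(-2)+\tfrac14\cdot6=-\tfrac14 .
\]
By \eqref{eq:ha}, the only Pareto optimal solution is $-\be$. By Lemma \ref{lem:trap}, every agent converges almost surely to the opposite point $\be$, even when all agents start at $-\be$. The limiting gap is $2/\sqrt3$.

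This problem satisfies the assumptions of \cite{wang2019}. It contradicts Theorem 1(b) there. It also contradicts Theorem 2 there, because the regret defined in that paper tends to $2n/\sqrt3$ by bounded convergence. The step that fails is in Appendix C of \cite{wang2019}, where the off-diagonal part of the mean difference is bounded by a constant times $c(k)$. Such a bound holds for Lipschitz gradients. Here, however, $\bar d(x,c)=-\frac14(1,1,1)^\top$ on the line $\R\be$ for every $c>0$, while the coordinates of every subgradient of $h$ sum to $1$.

\section{Conclusion}\label{sec6}

For convex Lipschitz interval problems, we determined the worst-case limiting Pareto gap of distributed randomized differences, over all dimensions, for each common symmetric admissible law. We also determined its minimum over all admissible choices of laws, which decreases only like $1/\ln(M_1M_2)$. The obstruction belongs to this estimator rather than to the oracle, since smoothing estimators converge on the same class of scalarized problems \cite{yuan2015,nesterov2017,shamir2017}. We have not determined the exact constant in a fixed dimension, or for laws that change with time.

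\appendices

\section{Proofs of Lemmas \ref{lem:b} and \ref{lem:mean}}

\begin{proof}[Proof of Lemma \ref{lem:b}]
By monotonicity, $|\psi(U)-\psi(VU)|\leq|\psi(U)-\psi(0)|$. By symmetry, $\psi(0)$ is a median of $\psi(U)$. Hence
\[
|\E\psi(U)-\E\psi(VU)|\leq\E|\psi(U)-\psi(0)|\leq\E|\psi(U)-\E\psi(U)|\leq\sqrt{\Var\psi(U)} .
\]
This gives $b(\mu)\leq1$, and it proves the stated inequality when the variance is zero. When the variance is positive, normalize it and apply Definition \ref{def:b} to $\psi(u)$ and to $-\psi(-u)$.

For $\psi=2\cdot\mathbf 1_{[1/M_2,\infty)}$ we have $\E\psi(U)=\Var\psi(U)=1$ and $\E\psi(VU)=\mathbb P(V|U|\geq1/M_2)\leq1-1/M$. So $b(\mu)\geq1/M$. The Bernoulli law is admissible with $M_1=M_2=1$, and therefore has $b(\mu)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
(a) Since $-\mathbf U$ has the law of $\mathbf U$, we have $\bar d_q(x,c)=\E[h(x+c\mathbf U)/(cU_q)]$. The variable $h(x+c\mathbf U-cU_qe_q)$ is independent of $U_q$, and $\E[1/U_q]=0$. We may therefore subtract it from the numerator, and Lemma \ref{lem:sub} gives the claim.

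(b) Write $b=b(\mu)$, $s=s(\mu)$ and $\bar g=\E g(x+c\mathbf U)$. Given the other coordinates, $g_q(x+c\mathbf U)$ is a nondecreasing function of $U_q$. By part (a) and Lemma \ref{lem:b},
\[
|\bar d_q-\bar g_q|\leq b\,\E\sqrt{\Var\big(g_q(x+c\mathbf U)\,\big|\,U_r,\ r\neq q\big)}\leq b\sqrt{\Var g_q(x+c\mathbf U)} .
\]
Squaring and summing gives $\|\bar d-\bar g\|^2\leq b^2(\ell^2-\|\bar g\|^2)$. Put $t=\langle\bar g,x-y\rangle$ and $r=\ell\|x-y\|$. Since $|t|\leq\|\bar g\|\|x-y\|$,
\[
\langle\bar d,x-y\rangle\geq t-b\sqrt{r^2-t^2}=(1+b^2)t-b\big(bt+\sqrt{r^2-t^2}\big)\geq(1+b^2)(t-sr).
\]
The last step is the Cauchy--Schwarz inequality $bt+\sqrt{r^2-t^2}\leq r\sqrt{1+b^2}$. Finally, the subgradient inequality gives
\[
\langle g(x+c\mathbf U),x-y\rangle\geq h(x+c\mathbf U)-h(y)-c\ell\|\mathbf U\|\geq h(x)-h(y)-2c\ell M_1\sqrt p ,
\]
and taking expectations bounds $t$ from below.
\end{proof}

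\section{Proof of Lemma \ref{lem:weights}}

Let $\Phi$ be the distribution function of $U$. Put $Q(t)=\inf\{v:\Phi(v)\geq t\}$ for $0<t\leq1$, and $Q(t)=-M_1$ for $t\leq0$. The function $\chi=\psi\circ Q$ is nondecreasing and bounded by $K$, and $\chi(V)$ has the law of $\psi(U)$. Also, $\chi(t)\leq\psi(v)$ whenever $|v|\leq M_1$ and $t\leq\Phi(v)$. With $j_0=1+\lceil\sqrt{p\ln p}\,\rceil$, define
\[
a_j^0=\chi\Big(\frac{j-j_0}p\Big),\qquad a_j=a_j^0-\frac Kp\Big(3-\frac jp\Big),\qquad j=1,\ldots,p .
\]
The $a_j$ are strictly increasing, $2K/p\leq a_j^0-a_j\leq3K/p$, and $|a_j|\leq3K$.

Given $VU_q=v$, the count $N_q(0)$ in \eqref{eq:phi} is a sum of independent indicators with mean at most $p\Phi(v)$. By Hoeffding's inequality, $1+N_q(0)-j_0\leq p\Phi(v)$ with conditional probability at least $1-p^{-2}$. On that event, $a^0_{1+N_q(0)}\leq\psi(v)$. Averaging over $v$ and $q$, we obtain
\[
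\hat a\leq\E\psi(VU)+\frac{2K}{p^2}-\frac{2K}p<0 .
\]

For $0<t\leq1$ we have $\chi(t-j_0/p)\leq a^0_{\lceil pt\rceil}\leq\chi(t)$. Consequently,
\[
\int_0^1|a_{\lceil pt\rceil}-\chi(t)|\,dt\leq\int_0^1\big(\chi(t)-\chi(t-j_0/p)\big)dt+\frac{3K}p\leq\frac{(2j_0+3)K}p .
\]
This bounds $|\bar a-\E\psi(U)|$, and $4K$ times it bounds $\big|\|a\|^2/p-\E\psi(U)^2\big|$. \qed

\section{Proof of Lemma \ref{lem:trap}}

By \eqref{eq:ha}, the minimum of $h_a$ on $X$ is attained at $-x^\dagger$, and $\Gamma(x^\dagger)=D\sqrt p\,\bar a$. It remains to prove convergence.

Let $\Pi=I-\be\be^\top$. The map $\phi$ of \eqref{eq:phi} satisfies $\phi(z)=\phi(\Pi z)$ and $\|\phi\|\leq B$. It is continuous by dominated convergence, since ties have probability zero. The weights $\lambda_i(k)$ cancel in the differences, so $\E[d_i(k)|\mathcal F_k]=\phi(\Pi\xi_i(k)/c(k))$.

\emph{Step 1: attraction to the line $\R\be$.} Suppose that $z_q\geq z_r$. Let $U$ and $U'$ be further independent variables with the common law. Then $N_q(z)$ and $N_r(z)$ have the laws of
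\begin{align*}
&\sum_{j\neq q,r}\mathbf 1\{z_j+U_j<z_q+VU\}+\mathbf 1\{U'-VU<z_q-z_r\},\\
&\sum_{j\neq q,r}\mathbf 1\{z_j+U_j<z_r+VU\}+\mathbf 1\{U'-VU<z_r-z_q\},
\end{align*}
respectively. The first is at least the second, and is strictly larger when $|U'-VU|<z_q-z_r$. Therefore
\[
\phi_q(z)-\phi_r(z)\geq\omega(z_q-z_r),\qquad\text{where }\ \omega(t)=\min_j(a_{j+1}-a_j)\cdot\mathbb P(|U'-VU|<t).
\]
The function $\omega$ is nondecreasing. It is positive for $t>0$, because with positive probability $U$ and $U'$ are both near a given point of the support and $V$ is near $1$. If $z\perp\be$, then $\max_qz_q-\min_qz_q\geq\|z\|/\sqrt p$, and so
\begin{equation}\label{eq:attract}
\langle\phi(z),z\rangle=\frac1p\sum_{q<r}(\phi_q(z)-\phi_r(z))(z_q-z_r)\geq p^{-3/2}\|z\|\,\omega\big(\|z\|/\sqrt p\big)\geq0 .
\end{equation}

\emph{Step 2: a Lyapunov function.} Put $\alpha=-\sqrt p\,\hat a/2>0$. By continuity there is $r_0>0$ such that $\langle\phi(z),\be\rangle\leq-\alpha$ for $\|z\|\leq r_0$. By \eqref{eq:attract} there is $\alpha'>0$ such that $\langle\phi(z),z\rangle\geq\alpha'\sqrt{1+\|z\|^2}$ for all $z\perp\be$ with $\|z\|\geq r_0$. Set $A=D(B+\alpha)/\alpha'$ and
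\[
H_c(x)=\tfrac12\|x-x^\dagger\|^2+A\sqrt{c^2+\|\Pi x\|^2}.
\]
For $x\in X$, let $z=\Pi x/c$ and $t=D/2-\langle x,\be\rangle\in[0,D]$. Then $x-x^\dagger=cz-t\be$, and
\[
\langle\nabla H_c(x),\phi(z)\rangle=c\langle\phi(z),z\rangle-t\langle\phi(z),\be\rangle+A\frac{\langle\phi(z),z\rangle}{\sqrt{1+\|z\|^2}} .
\]
If $\|z\|\leq r_0$, this is at least $\alpha t$. Otherwise it is at least $A\alpha'-DB=\alpha D\geq\alpha t$. Since $\|x\|\leq D/2$ implies $\|x-x^\dagger\|^2\leq Dt$, we conclude that
\begin{equation}\label{eq:drift}
\langle\nabla H_c(x),\phi(\Pi x/c)\rangle\geq\frac\alpha D\|x-x^\dagger\|^2\qquad(x\in X,\ c>0).
\end{equation}

\emph{Step 3: convergence.} The function $H_c$ is convex in $x$ and increasing in $c$, and its gradient is $(1+A/c)$-Lipschitz. Projection onto $X$ does not increase the distance to $x^\dagger$. It multiplies a vector by a number in $(0,1]$, so it does not increase $\|\Pi x\|$ either. Let $Y_k=\sum_iH_{c(k)}(\xi_i(k))$. These facts and the double stochasticity of $W(k+1)$ give
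\[
Y_{k+1}\leq\sum_iH_{c(k)}(x_i(k+1))\leq\sum_iH_{c(k)}\big(\xi_i(k)-\iota(k)d_i(k)\big).
\]
With \eqref{eq:drift}, it follows that
\[
\E[Y_{k+1}|\mathcal F_k]\leq Y_k-\frac\alpha D\iota(k)\sum_i\|\xi_i(k)-x^\dagger\|^2+\frac{nB^2}2\Big(1+\frac A{c(k)}\Big)\iota(k)^2 .
\]
By Lemma \ref{lem:rs}, almost surely $Y_k$ converges and $\liminf_k\sum_i\|\xi_i(k)-x^\dagger\|^2=0$. As $c(k)\to0$ and $\Pi x^\dagger=0$, the limit of $Y_k$ is zero. Thus $\xi_i(k)\to x^\dagger$. Since $\|x_i(k+1)-\xi_i(k)\|\leq B\iota(k)$, also $x_i(k)\to x^\dagger$. \qed

\section{Proofs of Lemmas \ref{lem:Lambda} and \ref{lem:saddle}}

We first describe a maximizer $(m,t_0)$ in \eqref{eq:Lambda} for $0<b<1$. Define $\Theta$ and $Z$ as in \eqref{eq:law}, with $b$ in place of $b_M$. The maximum is positive, and the integral grows when $t_0$ decreases. So $t_0<1$ and the quadratic constraint is tight, which means that
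\begin{equation}\label{eq:arc}
\Theta(t_0)=2(m+t_0).
\end{equation}
Along this arc, $dt_0/dm=-(1-m)/(1-t_0)$. We also have
\[
0<\int_{t_0}^1\frac{2(1-t)}{\Theta(t)^2}\,dt=Z-\frac1{\Theta(t_0)} .
\]
The derivative with respect to $m$ of the integral in \eqref{eq:Lambda}, taken along the arc, is therefore
\[
\frac{2(1-m)}{\Theta(t_0)}-2m\Big(Z-\frac1{\Theta(t_0)}\Big)=\frac2{\Theta(t_0)}-2mZ .
\]
It vanishes at the maximizer. Together with \eqref{eq:arc} and $Z\Theta(t_0)>1$, this gives
\begin{equation}\label{eq:stat}
m=\frac1{Z\Theta(t_0)}\in(0,1),\qquad-m<t_0<1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:Lambda}]
The feasible set is a half-disc whose radius depends continuously on $b$, so $\Lambda$ is continuous. As $b$ increases, the half-disc shrinks and the integrand decreases strictly for $t<1$. Since $\Lambda>0$ on $(0,1)$ and $\Lambda(1)=0$, $\Lambda$ is strictly decreasing.

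With $\sigma=\sqrt{2b^2+m^2}$, the integral in \eqref{eq:Lambda} equals
\begin{equation}\label{eq:closed}
\frac2\sigma\Big(\arctan\frac1\sigma-\arctan\frac{t_0}\sigma\Big)-\ln\frac{\sigma^2+1}{\sigma^2+t_0^2}.
\end{equation}
Put $v=m/\sigma$, so that $2/\sigma=\sqrt{2(1-v^2)}/b$. At a maximizer, \eqref{eq:stat} shows that the logarithm is nonnegative and that the bracket is at most $\pi/2+\arctan v$. Hence $b\Lambda(b)\leq C^*$.

Conversely, fix $v\in[0,1)$ and take $m=bv\sqrt{2/(1-v^2)}$. For small $b$, the corresponding point of the arc has $t_0=-m+O(b^2)$. Then \eqref{eq:closed} equals $\sqrt{2(1-v^2)}(\pi/2+\arctan v)/b-O(\ln(1/b))$. So $\liminf_{b\to0}b\Lambda(b)\geq C^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
Both claims are unaffected by rescaling $U$, so let $M_2=1$ and $M_1=M$. Write $b=b_M$ and
\[
\mathcal J(\mu,\psi)=2\E\psi(U)-2\E\psi(VU)-\E\psi(U)^2,\qquad U\sim\mu .
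\]
Let $\psi^*$ equal $-m$ on $(-\infty,1)$, the inverse function of $u$ on $[1,M]$, and $1$ on $(M,\infty)$. By \eqref{eq:stat}, $\psi^*$ is nondecreasing and $|\psi^*|\leq1$.

(a) Put $y(t)=t-\Theta(t)/2$. Then $y(t_0)=-m$ by \eqref{eq:arc}. From $u'\Theta/2=(1-t)u$ we get $(uy)'=tu'$. Therefore
\[
\int_0^{u(t)}\psi^*(v)\,dv=-m+\int_{t_0}^tvu'(v)\,dv=u(t)y(t),
\]
that is, $\E\psi^*(Vu(t))=y(t)$. If $\mu$ is uniform on $\{\pm u(t)\}$, it follows that
\[
\mathcal J(\mu,\psi^*)=t-y(t)-\frac{t^2+m^2}2=b^2 .
\]
Every symmetric admissible law is a mixture of such two-point laws, and $\mathcal J$ is linear in $\mu$. Hence
\begin{equation}\label{eq:equal}
\mathcal J(\mu,\psi^*)=b^2\quad\text{for every symmetric admissible }\mu .
\end{equation}
For such a law, put $\beta=\E\psi^*(U)-\E\psi^*(VU)$. By \eqref{eq:equal}, $2\beta\geq b^2+\Var\psi^*(U)$. Thus $\beta\geq b^2/2$ and $\beta\geq b\sqrt{\Var\psi^*(U)}$. The function $\psi=(b/\beta)(\psi^*-\E\psi^*(VU))$ has the required properties.

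(b) Let $U\sim\mu^*$, and let $\nu$ be the law of $VU$. It is symmetric, with density $\frac12\E[\mathbf 1\{u(\tau)\geq|v|\}/u(\tau)]$ at $v$. Since $(1/(u\Theta))'=-2/(u\Theta^2)$,
\[
\E\,\frac{\mathbf 1\{\tau\geq t\}}{u(\tau)}=\frac1{Zu(t)\Theta(t)}\qquad(t_0\leq t\leq1).
\]
By \eqref{eq:stat}, $\nu$ therefore has constant density $m/2$ on $(-1,1)$. At $v=\pm u(t)$ we find
\[
\nu(dv)=\frac{u'(t)\,dt}{2Zu(t)\Theta(t)}=\frac{(1-t)\,dt}{Z\Theta(t)^2}=(1-t)\,\mu^*(dv).
\]
This identity also holds at the atoms $\pm M$ of $\mu^*$, where both sides vanish.

Consider the signed measure $\zeta=(1-\psi^*)\mu^*-\nu$. It is zero on $[1,M]$. On $(-1,1)$ it is nonpositive, with mass $-m$. At $v=-u(t)\in[-M,-1]$ it equals $(m+t)\mu^*\geq0$, and its mass on that interval is $(1+m)/2-(1-m)/2=m$. So the positive part of $\zeta$ lies to the left of its negative part and has the same mass. Hence $\int\psi\,d\zeta\leq0$ for every nondecreasing $\psi$, with equality for $\psi^*$, which is constant on $[-M,1)$. Equivalently,
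\[
\E\psi(U)-\E\psi(VU)\leq\E[\psi(U)\psi^*(U)],
\]
with equality for $\psi=\psi^*$. Using \eqref{eq:equal}, we get for every nondecreasing $\psi$
\[
\mathcal J(\mu^*,\psi)\leq2\E[\psi(U)\psi^*(U)]-\E\psi(U)^2\leq\E\psi^*(U)^2=\mathcal J(\mu^*,\psi^*)=b^2 .
\]
Now let $\psi$ be nondecreasing with $\Var\psi(U)\leq1$ and $\beta=\E\psi(U)-\E\psi(VU)>0$. Then $\beta^2\leq\mathcal J\big(\mu^*,\beta(\psi-\E\psi(U))\big)\leq b^2$. Thus $b(\mu^*)\leq b$, and part (a) gives equality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{nedic2009}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~1, pp. 48--61, 2009.

\bibitem{ram2010}
S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' \emph{Journal of Optimization Theory and Applications}, vol. 147, no.~3, pp. 516--545, 2010.

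\bibitem{yuan2015}
D.~Yuan and D.~W.~C. Ho, ``Randomized gradient-free method for multiagent optimization over time-varying networks,'' \emph{IEEE Transactions on Neural Networks and Learning Systems}, vol.~26, no.~6, pp. 1342--1347, 2015.

\bibitem{spall1992}
J.~C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Transactions on Automatic Control}, vol.~37, no.~3, pp. 332--341, 1992.

\bibitem{chen1999}
H.-F. Chen, T.~E. Duncan, and B.~Pasik-Duncan, ``A Kiefer--Wolfowitz algorithm with randomized differences,'' \emph{IEEE Transactions on Automatic Control}, vol.~44, no.~3, pp. 442--453, 1999.

\bibitem{sadegh1998}
P.~Sadegh and J.~C. Spall, ``Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Transactions on Automatic Control}, vol.~43, no.~10, pp. 1480--1484, 1998.

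\bibitem{cao2014}
X.~Cao, ``Non-Bernoulli perturbation distributions for small samples in simultaneous perturbation stochastic approximation,'' \emph{arXiv:1405.0769}, 2014.

\bibitem{wang2019}
Y.~Wang, X.~Zeng, W.~Zhao, and Y.~Hong, ``Distributed interval optimization with stochastic zeroth-order oracle,'' \emph{arXiv:1904.13070}, 2019.

\bibitem{he2003}
Y.~He, M.~C. Fu, and S.~I. Marcus, ``Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, no.~8, pp. 1459--1463, 2003.

\bibitem{flaxman2005}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2005, pp. 385--394.

\bibitem{nesterov2017}
Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Foundations of Computational Mathematics}, vol.~17, no.~2, pp. 527--566, 2017.

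\bibitem{shamir2017}
O.~Shamir, ``An optimal algorithm for bandit and zero-order convex optimization with two-point feedback,'' \emph{Journal of Machine Learning Research}, vol.~18, no.~52, pp. 1--11, 2017.

\bibitem{duchi2015}
J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono, ``Optimal rates for zero-order convex optimization: The power of two function evaluations,'' \emph{IEEE Transactions on Information Theory}, vol.~61, no.~5, pp. 2788--2806, 2015.

\bibitem{nedic2010}
A.~Nedi\'c and D.~P. Bertsekas, ``The effect of deterministic noise in subgradient methods,'' \emph{Mathematical Programming}, vol. 125, no.~1, pp. 75--99, 2010.

\bibitem{ajalloeian2020}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' \emph{arXiv:2008.00051}, 2020.

\bibitem{goldstein1997}
L.~Goldstein and G.~Reinert, ``Stein's method and the zero bias transformation with application to simple random sampling,'' \emph{Annals of Applied Probability}, vol.~7, no.~4, pp. 935--952, 1997.

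\bibitem{yager1988}
R.~R. Yager, ``On ordered weighted averaging aggregation operators in multicriteria decisionmaking,'' \emph{IEEE Transactions on Systems, Man, and Cybernetics}, vol.~18, no.~1, pp. 183--190, 1988.

\bibitem{hiriart}
J.-B. Hiriart-Urruty and C.~Lemar\'echal, \emph{Fundamentals of Convex Analysis}. Springer, 2001.

\bibitem{robbins1971}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp. 233--257.

\bibitem{hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no. 301, pp. 13--30, 1963.

\bibitem{noot2009}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~11, pp. 2506--2517, 2009. Lemma numbering follows \emph{arXiv:0711.4179}.

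\end{thebibliography}
\end{document}
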